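# A Short Proof of the Discretization Bound for Statistical Inverse Problems

Claude

*Autonomous unpublished manuscript*

A density $f$ is to be estimated from binned observations on a linear transform of $f$. The main theorem of Johnstone and Silverman (1991) places the linear minimax surrogate risk over an ellipsoid between $m$ and $(m^{1/2}+\varepsilon^{1/2})^2$, where $m$ is the minimax risk for low-frequency functions and $\varepsilon$ is an explicit discretization term. We prove this theorem, together with the formula for $m$ on which it rests, by two applications of the Cauchy–Schwarz inequality. No minimax result is quoted and no optimization is carried out. Under the same hypotheses the argument gives the smaller upper bound $m+\varepsilon$, in which neither coefficient can be reduced.

## 1. Introduction

Let $\mathcal P$ be a bounded linear operator from $\mathcal F=L^2(\mu)$ to $L^2(\lambda)$, where $\lambda$ is a probability measure. A Poisson process has intensity $n\mathcal Pf$ with respect to $\lambda$, and we wish to estimate $f$. The points of the process are not recorded, only the numbers of them that fall in finitely many bins $D_j$. Deconvolution, Wicksell's problem and positron emission tomography are all treated in this form by Johnstone and Silverman (1991), referred to below as JS.

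### 1.1 Binning and Aliasing

Let $N$ index the fineness of the bins, and let $\mathcal Q_N$ send a function to its vector of bin averages. Such vectors form a space $\mathcal G_N$ with inner product $\sum_j x_j\bar y_j\lambda(D_j)$. Dividing the $j$th count by $n\lambda(D_j)$ gives a data vector $Z$ with mean $\mathcal Q_N\mathcal Pf$.

We work under the *matching SVD assumption* of JS. There is a singular value decomposition $\mathcal P\phi_\rho=b_\rho\psi_\rho$, with $\{\phi_\rho\}$ an orthonormal basis of $\mathcal F$. The indices are partitioned into classes $[\rho]$, which label an orthonormal basis $\{\chi_{[\rho]}\}$ of $\mathcal G_N$, and $\mathcal Q_N\psi_\rho=\gamma_\rho\chi_{[\rho]}$. Thus

$$
\mathcal Q_N\mathcal P\phi_\rho=\kappa_\rho\chi_{[\rho]},\qquad \kappa_\rho=b_\rho\gamma_\rho ,
$$

and the indices in one class are aliases of one another. Theorem 1 of JS bounds the price of designing an estimator as though each class had only one member.

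### 1.2 Earlier Arguments

The proof in JS has two stages. The first solves the alias-free minimax problem by appeal to Johnstone and Silverman (1990), who build on Pinsker (1980) and Speckman (1985). That problem is often solved by exhibiting a saddle point, as in Belitser and Levit (1995) or Tsybakov (2009, Chapter 3). The simplest treatment known to us is that of Fournier et al. (2016, Lemma 4.1 and Theorem 4.2). They reduce to diagonal estimators, minimize the variance at each level of maximal bias, and then minimize the resulting convex function of that level by differentiation.

In the second stage, JS split $f$ into low- and high-frequency parts. They compare the square roots of the risks at $f$ and at its low-frequency part, bound the difference, and substitute the result of the first stage.

Both stages are shortened here. In the first, one Cauchy–Schwarz inequality, valid for an arbitrary linear estimator, replaces the reduction and the two minimizations. In the second, each low-frequency coefficient is bounded together with its aliases. This removes the comparison of two risks, and with it the cross term $2(m\varepsilon)^{1/2}$.

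Several ingredients are borrowed. The weights are those of Pinsker and Speckman, and identity (5) below is standard. Testing at the end of an axis of the ellipsoid, and the maximal bias level $t$, appear in Fournier et al.; the latter idea, we believe, goes back at least to Speckman. The tail estimate and the use of Cauchy–Schwarz on the aliases alone are (18) and (19) of JS. Our contribution is the pair of inequalities (7) and (9), and the additive bound that results.

## 2. Function Classes, Estimators and Risks

The definitions in this section are those of JS. Absolute values are inserted so that scalars may be real or complex.

### 2.1 Functions and Estimators

From each class choose an index at which $|\kappa_\rho|$ is largest. These *low-frequency* indices form a finite set $\mathcal L_N$, assumed to contain $0$, and

$$
|\kappa_\rho|\le|\kappa_\nu|\qquad(\nu\in\mathcal L_N,\ \rho\in[\nu]). \tag{1}
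$$

Put $\mathcal L_N^0=\mathcal L_N\setminus\{0\}$. **Sums and maxima over $\nu$ run over $\mathcal L_N^0$** unless another range is shown. The function class is

$$
\mathcal F_0=\Big\{f=\sum_\rho f_\rho\phi_\rho\in\mathcal F:\ f_0=1,\ \sum_{\rho\ne0}a_\rho^2|f_\rho|^2\le C^2\Big\},
$$

and $\mathcal F_0^L$ consists of its members with $f_\rho=0$ for all $\rho\notin\mathcal L_N$. As the formulas of JS require, $C$ and the $a_\rho$ $(\rho\neq0)$ are positive, $\mathcal L_N^0$ is nonempty, and $\kappa_\nu\ne0$ on $\mathcal L_N^0$.

Let $\mathcal T_N$ be the set of all linear maps $T$ from $\mathcal G_N$ to $\operatorname{span}\{\phi_\nu:\nu\in\mathcal L_N^0\}$. Write $T\chi_{[\pi]}=\sum_\nu T_{\nu\pi}\phi_\nu$ for $\pi\in\mathcal L_N$. The estimate of $f$ associated with $T$ is $\phi_0+TZ$.

### 2.2 Risks

The theorem concerns the *surrogate risk*. This is the integrated squared bias plus the integrated variance, the latter computed under uniform intensity:

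$$
M^*(T,f)=\|\phi_0+T\mathcal Q_N\mathcal Pf-f\|^2+n^{-1}\sum_\nu\sum_{\pi\in\mathcal L_N}|T_{\nu\pi}|^2. \tag{2}
$$

In coordinates, the squared bias is

$$
\sum_\nu|e_\nu|^2+\sum_{\rho\notin\mathcal L_N}|f_\rho|^2,
\qquad\text{where}\quad
e_\nu=\sum_{\pi\in\mathcal L_N}T_{\nu\pi}\sum_{\rho\in[\pi]}\kappa_\rho f_\rho-f_\nu . \tag{3}
$$

For a class $\mathcal A$ of functions, set $M(\mathcal T_N,\mathcal A)=\inf_{T\in\mathcal T_N}\sup_{f\in\mathcal A}M^*(T,f)$.

## 3. Bounding the Minimax Risk

Put $\sigma_\nu^2=n^{-1}|\kappa_\nu|^{-2}$ and $w_\nu=(1-\tau a_\nu)_+$, where $\tau>0$ solves

$$
\sum_\nu\sigma_\nu^2a_\nu w_\nu=\tau C^2. \tag{4}
$$

There is exactly one solution, because the left side is continuous and nonincreasing in $\tau$ and is positive at $\tau=0$. Define

$$
T^*_{\nu\pi}=\delta_{\nu\pi}\,w_\nu/\kappa_\nu,\qquad m=\sum_\nu\sigma_\nu^2w_\nu .
$$

With $\alpha=\tau^2$, these are the quantities in (12)–(14) of JS. Since $w_\nu=w_\nu(\tau a_\nu+w_\nu)$, equation (4) gives

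$$
m=\tau^2C^2+\sum_\nu\sigma_\nu^2w_\nu^2>0. \tag{5}
$$

**Lemma 1.** *For each $T\in\mathcal T_N$ there is an $f\in\mathcal F_0^L$ with $M^*(T,f)\ge m$.*

*Proof.* Put $u_\nu=\kappa_\nu T_{\nu\nu}$, and let $t=\max_\nu|1-u_\nu|/a_\nu$ be attained at $\nu=j$. At the two points $f=\phi_0\pm(C/a_j)\phi_j$ of $\mathcal F_0^L$ we have $e_j=T_{j0}\kappa_0\pm C(u_j-1)/a_j$. For one of the signs, therefore, $|e_j|\ge Ct$. Dropping nonnegative terms from (2) gives, for that $f$,

$$
M^*(T,f)\ge t^2C^2+\sum_\nu\sigma_\nu^2|u_\nu|^2. \tag{6}
$$

Now multiply the inequality $1\le ta_\nu+|u_\nu|$ by $\sigma_\nu^2w_\nu$ and sum, using (4). By Cauchy–Schwarz, (5) and (6),

$$
m\le t\tau C^2+\sum_\nu\sigma_\nu^2w_\nu|u_\nu|\le m^{1/2}M^*(T,f)^{1/2}. \tag{7}
$$

Hence $M^*(T,f)\ge m$. ∎

**Theorem 1.** *Let*

$$
S_N(\nu)=\sum_{\rho\in[\nu]\setminus\{\nu\}}a_\rho^{-2},\qquad
\varepsilon(N)=C^2\Big\{\max_\nu S_N(\nu)+\sup_{\rho\notin\mathcal L_N}a_\rho^{-2}\Big\},
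$$

*an empty sum or supremum being zero. Then $T^*$ is minimax in $\mathcal T_N$ over $\mathcal F_0^L$, and*

$$
m=M(\mathcal T_N,\mathcal F_0^L)\le M(\mathcal T_N,\mathcal F_0)\le\sup_{f\in\mathcal F_0}M^*(T^*,f)\le m+\varepsilon(N). \tag{8}
$$

*Proof.* The first two inequalities hold because $\mathcal F_0^L\subset\mathcal F_0$ and $T^*\in\mathcal T_N$. For the last we may suppose $\varepsilon(N)<\infty$. Take $T=T^*$ and $f\in\mathcal F_0$, so that

$$
e_\nu=(w_\nu-1)f_\nu+\sum_{\rho\in[\nu]\setminus\{\nu\}}w_\nu\frac{\kappa_\rho}{\kappa_\nu}f_\rho .
$$

Here $|w_\nu-1|\le\tau a_\nu$, and by (1) every other multiplier has modulus at most $1$. Cauchy–Schwarz over the whole class $[\nu]$ gives

$$
|e_\nu|^2\le\{\tau^2+S_N(\nu)\}\sum_{\rho\in[\nu]}a_\rho^2|f_\rho|^2. \tag{9}
$$

These classes are disjoint and do not contain $0$, so $\sum_\nu|e_\nu|^2\le C^2\{\tau^2+\max_\nu S_N(\nu)\}$. The other sum in the squared bias (3) is at most $C^2\sup_{\rho\notin\mathcal L_N}a_\rho^{-2}$. Adding the variance and using (5),

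$$
M^*(T^*,f)\le\tau^2C^2+\varepsilon(N)+\sum_\nu\sigma_\nu^2w_\nu^2=m+\varepsilon(N).
$$

If $f\in\mathcal F_0^L$, all terms with $\rho\notin\mathcal L_N$ are absent, and the same calculation gives $M^*(T^*,f)\le m$, whatever the value of $\varepsilon(N)$. With Lemma 1, this proves the equality in (8) and the minimaxity of $T^*$. ∎

Since $m+\varepsilon(N)\le\{m^{1/2}+\varepsilon(N)^{1/2}\}^2$, both Theorem 1 and Lemma 1 of JS are now proved.

*Remark (real functions in a complex basis).* With a Fourier or Zernike basis one may wish to admit only real-valued $f$, and the theorem remains true. In that setting $\mathcal P$ preserves real functions, $\phi_0$ is real, and conjugation permutes $\{\phi_\nu:\nu\in\mathcal L_N^0\}$ without changing $a_\nu$. Only the test function in (6) needs attention.

Replacing $Tz$ by $\operatorname{Re}(Tz)$ for real $z$ increases neither term of (2) at a real $f$; for the variance, compute in a real orthonormal basis of $\mathcal G_N$. So we may assume that $A=T\mathcal Q_N\mathcal P-I$ preserves real functions. Write $\phi_j/a_j=h_1+ih_2$ with $h_1,h_2$ real, and let $\|h\|_a^2=\sum_\nu a_\nu^2|\langle h,\phi_\nu\rangle|^2$. Then

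$$
\|h_1\|_a^2+\|h_2\|_a^2=1,\qquad \|Ah_1\|^2+\|Ah_2\|^2=\|A\phi_j\|^2/a_j^2\ge t^2 .
$$

Thus some nonzero $h\in\{h_1,h_2\}$ has $\|Ah\|\ge t\|h\|_a$, and one of the real functions $\phi_0\pm Ch/\|h\|_a$ satisfies (6).

## 4. Two Examples

Theorem 1 can be substituted for the original result in each application in JS. Their treatments of Wicksell's problem and of tomography remain subject to the approximate form of the matching SVD assumption used there. The examples below are not needed for the proof. They show what the additive bound gains and that its coefficients are best possible.

### 4.1 Deconvolution on the Circle

Take the Fourier basis and $r=2N+1$ equal bins. Let $|b_\rho|=(1+|\rho|)^{-b}$ and $a_\rho=|\rho|^a$, where $b\ge0$ and $a>\frac12$. The classes are the residue classes modulo $r$, and $|\gamma_\rho|=|\sin(\pi\rho/r)/(\pi\rho/r)|$, with $\gamma_0=1$. Hence $\mathcal L_N=\{-N,\dots,N\}$. In order of increasing modulus, the $l$th member of $[\nu]\setminus\{\nu\}$ has modulus at least $lN$, so

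$$
\varepsilon(N)\le C^2\{\zeta(2a)+1\}N^{-2a}.
$$

Let $n\ge1$, put $k=n^{1/(2a+2b+1)}$, and suppose $N\ge k$. If $\tau\ge\frac12k^{-a}$, then $m\ge\frac14C^2k^{-2a}$ by (5). Otherwise $w_\nu\ge\frac12$ for $1\le|\nu|\le k$, and

$$
m\ge n^{-1}\sum_{1\le\nu\le k}\nu^{2b}\ge\frac{(k/2)^{2b+1}}{(2b+1)n}.
$$

In both cases $m$ is at least a positive constant times $k^{-2a}$. Theorem 1 gives, uniformly for $N\ge k$,

$$
1\le\frac{M(\mathcal T_N,\mathcal F_0)}{M(\mathcal T_N,\mathcal F_0^L)}\le1+O\{(k/N)^{2a}\}.
$$

The ratio is bounded at the critical rate and tends to $1$ under finer binning, as JS found. Their inequality gives the larger remainder $O\{(k/N)^{a}\}$.

### 4.2 A Four-Point Problem

Let $\mu=\lambda$ be uniform on $\{1,2,3,4\}$, let $\mathcal P$ be the identity, and use the bins $\{1,2\}$ and $\{3,4\}$. Take the orthonormal basis

$$
\phi_0=(1,1,1,1),\quad \phi_1=\sqrt2\,(1,0,0,-1),\quad \phi_2=\sqrt2\,(0,1,-1,0),\quad \phi_3=(1,-1,-1,1).
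$$

Binning sends both $\phi_1$ and $\phi_2$ to $(1,-1)/\sqrt2$, and sends $\phi_3$ to zero. We may therefore use the classes $\{0,3\}$ and $\{1,2\}$, with $\mathcal L_N=\{0,1\}$. Set $a_1=1$, $a_2=a_3=K\ge1$ and $C=\frac12$. Every member of $\mathcal F_0$ is then a positive density. Also $\varepsilon(N)=2C^2/K^2$, while $m\le2/n$ does not depend on $K$.

For $s^2=C^2/(1+K^2)$, the two functions $\phi_0\pm s(\phi_1-\phi_2)$ lie in $\mathcal F_0$ and have the same bin averages. Every $T$ has squared bias at least $2s^2$ at one of them, so

$$
M(\mathcal T_N,\mathcal F_0)\ge\frac{K^2}{1+K^2}\,\varepsilon(N).
$$

Suppose that a bound $M(\mathcal T_N,\mathcal F_0)\le c_1m+c_2\varepsilon(N)$ holds with absolute constants. Letting $n\to\infty$ and then $K\to\infty$ shows that $c_2\ge1$. Letting $K\to\infty$ with $n$ fixed, and using $M(\mathcal T_N,\mathcal F_0)\ge m$, shows that $c_1\ge1$.

## References

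Belitser, E. N., and Levit, B. Y. (1995), On minimax filtering over ellipsoids, *Math. Methods Statist.* **4**, 259–273.

Fournier, D., Gizon, L., Holzke, M., and Hohage, T. (2016), Pinsker estimators for local helioseismology: Inversion of travel times for mass-conserving flows, *Inverse Problems* **32**, 105002; arXiv:1503.09084.

Johnstone, I. M., and Silverman, B. W. (1990), Speed of estimation in positron emission tomography and related inverse problems, *Ann. Statist.* **18**, 251–280.

Johnstone, I. M., and Silverman, B. W. (1991), Discretization effects in statistical inverse problems, *J. Complexity* **7**, 1–34.

Pinsker, M. S. (1980), Optimal filtration of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16**, 120–133.

Speckman, P. (1985), Spline smoothing and optimal rates of convergence in nonparametric regression models, *Ann. Statist.* **13**, 970–983.

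Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.
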